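\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{A Short Proof of Non-Asymptotic Coverage\\ in High-Dimensional Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals around a debiased estimator must account for a Gaussian error and for a remainder of unknown distribution. Hoppe, Mayrink Verdun, Laus, Krahmer and Rauhut showed that the sample mean and variance of past remainders suffice for finite-sample coverage. Their proof rests on the empirical Chebyshev inequality of Saw, Yang and Mo. We prove their theorem, with the same radius and the same range of parameters, in a few self-contained lines. The idea is to delete the smallest outlier in the sample: all other outliers then contribute to one sample variance, so there cannot be many of them. As a separate application of this count, we show that coverage persists when the free parameter in the radius is optimized on the data.
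\end{abstract}

\section{Introduction}

Reconstruction methods for high-dimensional problems, from the LASSO to neural networks, return estimates whose distribution is rarely known. Debiasing \cite{ZZ,GBRD,JM} makes inference possible by splitting the error into a \textbf{Gaussian term} and a \textbf{remainder}. The classical theory gives conditions under which the remainder is negligible in the limit.

In a problem of fixed size, the two terms can be comparable. Hoppe et al.\ \cite{HMLKR} therefore measure the remainder on $l$ samples with known ground truth. They widen the interval by the sample mean of its modulus plus a multiple of the sample standard deviation. The difficulty is that this threshold is random, so the ordinary Chebyshev inequality does not apply. They resolve it by citing the inequality of Saw, Yang and Mo \cite{SYM,SVG}. That inequality is proved by standardizing all $l+1$ observations together and then converting the result back to the statistics of the first $l$.

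In this paper, we observe that \emph{only the upper tail is needed}, and that for the upper tail both the standardization and the conversion can be dropped. The result we prove is the following; Section \ref{sec:main} has the precise statement.

\begin{theorem}[Informal Version, \cite{HMLKR}]
Given $l$ i.i.d.\ signals and their noisy linear measurements, there is an explicit radius $r_j(\alpha)$ such that the $j$-th component of a new signal lies within $r_j(\alpha)$ of its debiased estimate with probability at least $1-\alpha$, whatever the estimator and the signal distribution.
\end{theorem}

\textbf{Contributions.} There are two.
\begin{enumerate}
\item We give a \textbf{short, self-contained proof of the main theorem of \cite{HMLKR}}. The remainder is handled by symmetry and the single inequality \eqref{eq:key}, which is read off from the definition of the sample variance.
\item We show that the \textbf{radius may be optimized on the data}. Algorithm 1 of \cite{HMLKR} does this, while the proof given there treats a parameter fixed in advance. The first contribution does not depend on this extension.
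\end{enumerate}

\section{Background and Problem Formulation}\label{sec:background}

Fix $A\in\mathbb{C}^{m\times N}$, $M\in\mathbb{C}^{N\times N}$ and a measurable map $\hat X:\mathbb{C}^m\to\mathbb{C}^N$, and put $\hat\Sigma=A^*A/m$. If $\hat X$ is learned, it is trained on independent data as in \cite[Appendix A]{HMLKR}, and we condition on those data. For a measurement $b=Ax+\varepsilon$ with $\varepsilon\sim\mathcal{CN}(0,\sigma^2I_{m\times m})$, let $\hat x=\hat X(b)$. The debiased estimator \cite[Algorithm 2]{HMLKR} is $\hat x^u=\hat x+\frac1mMA^*(b-A\hat x)$. Substituting for $b$ gives
\begin{equation}\label{eq:decomp}
\hat x^u-x=W+R,\qquad W=\tfrac1mMA^*\varepsilon,\qquad R=(M\hat\Sigma-I_{N\times N})(x-\hat x).
\end{equation}
Here $W_j\sim\mathcal{CN}(0,\tau_j^2)$ with $\tau_j=\sigma(M\hat\Sigma M^*)_{jj}^{1/2}/\sqrt m$. Thus $|W_j|^2$ is exponential with mean $\tau_j^2$, or vanishes if $\tau_j=0$, and
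\begin{equation}\label{eq:gauss}
\mathbb{P}\Big(|W_j|>\tau_j\sqrt{\log(1/p)}\Big)\le p\qquad\text{for }0<p<1.
\end{equation}
The problem is to find a matching bound for $|R_j|$ from samples alone.

\textbf{Related Works.} \textit{Debiased estimators.} The decomposition \eqref{eq:decomp} goes back to \cite{ZZ,GBRD,JM}. The data-driven radius, and the union bound that shares $\alpha$ between $W$ and $R$, are due to \cite{HMLKR}. We keep both.

\textit{Empirical Chebyshev inequalities.} The closest earlier argument is that of Saw, Yang and Mo \cite{SYM}, extended to vectors by Stellato, Van Parys and Goulart \cite{SVG}. From it we take the plan of counting extreme observations and then using symmetry. Konijn \cite{Konijn} compared the resulting intervals with ones based on order statistics, Kab\'an \cite{Kaban} gave a simplified bound, and Troffaes and Basu \cite{TB} proved a Cantelli-type version for bounded exchangeable variables. Thus one-sided bounds of this kind are not new. What we offer is the way of counting, which we have not seen used for this purpose.

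\textit{Conformal prediction.} Our count is a relative of the rank argument in conformal prediction \cite{VGS,Lei}: in effect, it shows that the mean plus a multiple of the standard deviation dominates an empirical quantile. Counting exceptional points among leave-one-out comparisons also underlies the jackknife+ \cite{BCRT}. Data-dependent significance levels and their leave-one-out averages, which appear in our proof of Theorem \ref{thm:opt}, are studied with e-values in \cite{GBJ}.

\section{Data-Driven Confidence Intervals}\label{sec:main}

We now state the main result, which is Theorem 2 of \cite{HMLKR}. A superscript $(i)$ marks the quantities of Section \ref{sec:background} computed from the $i$-th sample.

\begin{theorem}\label{thm:main}
Let $x^{(1)},\dots,x^{(l+1)}\sim\mathbb{Q}$ and $\varepsilon^{(1)},\dots,\varepsilon^{(l+1)}\sim\mathcal{CN}(0,\sigma^2I_{m\times m})$ be independent, where $\mathbb{Q}$ is any distribution on $\mathbb{C}^N$, and let $b^{(i)}=Ax^{(i)}+\varepsilon^{(i)}$. For $j\in\{1,\dots,N\}$, put
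\[
\hat S_j=\frac1l\sum_{i=1}^l|R^{(i)}_j|,\qquad
(\hat\sigma_R^2)_j=\frac1{l-1}\sum_{i=1}^l\big(|R^{(i)}_j|-\hat S_j\big)^2 .
\]
For $\alpha\in(0,1)$ and $\gamma_j\in\left(0,1-\frac1{l\alpha}\right)$, let $C_j(\alpha)\subset\mathbb{C}$ be the closed disc with center $(\hat x^u)^{(l+1)}_j$ and radius
\begin{equation}\label{eq:radius}
r_j(\alpha)=\tau_j\sqrt{\log\Big(\frac1{\gamma_j\alpha}\Big)}+c_l(\alpha)\,(\hat\sigma_R)_j+\hat S_j,
\qquad c_l(\alpha)=\sqrt{\frac{l^2-1}{l^2(1-\gamma_j)\alpha-l}} .
\end{equation}
Then $\mathbb{P}\big(x^{(l+1)}_j\in C_j(\alpha)\big)\ge1-\alpha$.
\end{theorem}

The original statement also names the population mean and variance of $|R_j^{(1)}|$. They play no role and need not exist.

To see why the theorem holds, write $c=c_l(\alpha)$ and call one of the $l+1$ values $|R^{(i)}_j|$ an \emph{outlier} if it lies more than $c$ standard deviations above the mean, both computed from the other $l$ values. Delete the smallest outlier. Every other outlier is at least as large, so it too lies more than $c$ standard deviations above the mean of the $l$ values that remain. A sample of size $l$ has room for at most $(l-1)/c^2$ such values. Hence outliers are few, and by symmetry the new value is unlikely to be one. Appendix \ref{sec:proofs} gives the full proof, and Appendix \ref{sec:discussion} compares it with the earlier one.

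\section{Confidence Intervals with Optimized Radii}

In Theorem \ref{thm:main}, $\gamma_j$ is a constant. Algorithm 1 of \cite{HMLKR} chooses it to minimize \eqref{eq:radius}, which makes it depend on $(\hat\sigma_R)_j$. Coverage for each fixed $\gamma_j$ does not by itself imply coverage for this choice. With some additional work, the same count shows that the optimization costs nothing.

\begin{theorem}\label{thm:opt}
In the setting of Theorem \ref{thm:main}, with $l\alpha>1$, let $r_j^*(\alpha)$ be the infimum of \eqref{eq:radius} over $\gamma_j\in\left(0,1-\frac1{l\alpha}\right)$. Then
\[
\mathbb{P}\Big(\big|(\hat x^u)^{(l+1)}_j-x^{(l+1)}_j\big|\le r_j^*(\alpha)\Big)\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendix \ref{sec:proofs}. Every admissible $\gamma_j$ gives a radius of at least $r_j^*(\alpha)$, so Theorem \ref{thm:main} holds for \emph{any} data-dependent choice. This includes the common value for all components used in the experiments of \cite{HMLKR}.

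\section{Final Remarks}

The coverage theorem of \cite{HMLKR} follows from the Gaussian tail, a union bound and one count of outliers. The count also justifies the optimized radii used in practice. As in \cite{HMLKR}, the guarantees concern one component at a time and average over the estimation data and the new sample. They are not conditional on the signal or its support, and we do not treat the variant that pools the mean and variance estimates across components.

\appendix

\section{Further Discussion of Main Result}\label{sec:discussion}

Write $Y_i=|R^{(i)}_j|$, $c=c_l(\alpha)$ and $\beta=(1-\gamma_j)\alpha$.

\textbf{Comparison with the earlier proof:} The proof in \cite{HMLKR} cites its bound on the remainder. Unfolding the citation along \cite[Section 3]{SVG}, in one dimension and without the floor function, gives the shortest earlier argument that we know.
\begin{enumerate}
\item Introduce the mean $\bar Y$ and the sum of squared deviations $T$ of all $l+1$ values, setting degenerate samples aside.
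\item Count the indices with $(Y_i-\bar Y)^2\ge\theta T$, and use symmetry.
\item Prove the updating identities \cite{Welford}
\[
Y_{l+1}-\bar Y=\tfrac l{l+1}(Y_{l+1}-\hat S_j),\qquad
T=(l-1)(\hat\sigma_R^2)_j+\tfrac l{l+1}(Y_{l+1}-\hat S_j)^2 .
\]
\item Deduce that $(Y_{l+1}-\bar Y)^2/T$ is an increasing function of $(Y_{l+1}-\hat S_j)^2/(\hat\sigma_R^2)_j$, and that the threshold $c$ corresponds to $\theta=\frac{l^2c^2}{(l+1)(l^2-1+lc^2)}$.
\end{enumerate}
Our argument keeps a count and the use of symmetry, as in step 2. The choice of the smallest outlier replaces steps 1, 3 and 4. Ties and samples of variance zero need no separate treatment.

\textbf{Role of the one-sided event:} The bound $1+(l-1)/c^2$ on the number of outliers is false for two-sided deviations, so it is not a reformulation of the count in \cite{SYM}. Take $l=2$, $c=2$ and the values $0,1,2$. Both $0$ and $2$ are at distance $3/2$ from the mean of the other two values, whose standard deviation is $1/\sqrt2$. This gives two two-sided outliers, while the bound is $5/4$.

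\textbf{Length of radius:} The proof of Theorem \ref{thm:main} needs only $1+(l-1)/c^2\le(l+1)\beta$. That theorem therefore also holds with the slightly smaller constant $\sqrt{(l-1)/((l+1)\beta-1)}$ in place of $c_l(\alpha)$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $Y_i=|R^{(i)}_j|$, $c=c_l(\alpha)$ and $\beta=(1-\gamma_j)\alpha>1/l$. For $i=1,\dots,l+1$, let $S_i$ and $s_i^2$ be the sample mean and the unbiased sample variance of the $l$ values left after deleting $Y_i$. Thus $S_{l+1}=\hat S_j$ and $s_{l+1}=(\hat\sigma_R)_j$. Call $i$ an \emph{outlier} if $Y_i>S_i+cs_i$, and let $k$ be the number of outliers.

If $k\ge2$, let $o$ be an outlier with the smallest value $Y_o$. Each of the other $k-1$ outliers satisfies $Y_i\ge Y_o>S_o+cs_o$, so
\begin{equation}\label{eq:key}
(k-1)\,c^2s_o^2<\sum_{i\ne o}(Y_i-S_o)^2=(l-1)\,s_o^2 .
\end{equation}
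The strict inequality forces $s_o>0$. Dividing by $c^2s_o^2$ gives
\[
k\le1+\frac{l-1}{c^2}=1+\frac l{l+1}(l\beta-1)\le l\beta,
\]
which also holds if $k\le1$. The $Y_i$ are i.i.d., so every index is equally likely to be an outlier. Hence $l+1$ is one with probability $\mathbb{E}[k]/(l+1)\le\beta$.

By \eqref{eq:decomp} and the triangle inequality, $x^{(l+1)}_j\notin C_j(\alpha)$ implies that $l+1$ is an outlier or that $|W^{(l+1)}_j|>\tau_j\sqrt{\log(1/(\gamma_j\alpha))}$. By \eqref{eq:gauss}, this has probability at most $\beta+\gamma_j\alpha=\alpha$.
\end{proof}

The rest of this appendix concerns only the extension to optimized radii.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
If $\tau_j=0$, the radius is nondecreasing in $\gamma_j$, and the claim follows from Theorem \ref{thm:main} by letting $\gamma_j\downarrow0$. So let $\tau_j>0$, and keep the notation $Y_i,S_i,s_i$. Put $a=\alpha-1/l$ and $\kappa=\sqrt{1-l^{-2}}$. In terms of $p=\gamma_j\alpha\in(0,a)$, the radius \eqref{eq:radius} equals $S_{l+1}+F_{s_{l+1}}(p)$, where
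\[
F_s(p)=\tau_j\sqrt{\log(1/p)}+\frac{\kappa s}{\sqrt{a-p}} .
\]

We first study the minimizer. For $s>0$, the function $F_s$ tends to infinity at both ends of $(0,a)$, and $F_s'(p)=0$ reads
\begin{equation}\label{eq:foc}
\frac{\kappa s}{\sqrt{a-p}}=\tau_j\,g(p),\qquad g(p)=\frac{a-p}{p\sqrt{\log(1/p)}} .
\end{equation}
Since $a<1$ and $\log(1/p)\ge1-p$,
\[
(\log g)'(p)=-\frac1{a-p}-\frac1p+\frac1{2p\log(1/p)}\le-\frac1{p(1-p)}+\frac1{2p(1-p)}<0 .
\]
The left side of the equation in \eqref{eq:foc} increases in $p$ and in $s$, and its right side decreases in $p$. So the minimizer $p(s)$ is unique and decreases in $s$. Therefore $v(s):=a-p(s)$ increases, while $v(s)/s^2=\kappa^2/(\tau_jg(p(s)))^2$ decreases. Put $h(s)=\kappa s/\sqrt{v(s)}$ for $s>0$, and set $p(0)=a$ and $v(0)=h(0)=0$. Then, also when $s_{l+1}=0$,
\begin{equation}\label{eq:rstar}
r_j^*(\alpha)=\tau_j\sqrt{\log(1/p(s_{l+1}))}+S_{l+1}+h(s_{l+1}).
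\end{equation}

Next, let $s_*=\max_is_i$. The number $l(l-1)s_i^2$ is the sum of $(Y_q-Y_{q'})^2$ over the unordered pairs $\{q,q'\}$ that avoid $i$, and each pair avoids $l-1$ of the $l+1$ indices. Hence $\sum_is_i^2\ge(l-1)s_*^2$. If $s_*>0$, we have $v(s_i)\ge v(s_*)s_i^2/s_*^2$, and so
\begin{equation}\label{eq:stable}
\sum_{i=1}^{l+1}v(s_i)\ge(l-1)\,v(s_*).
\end{equation}
For $s_*=0$ this is trivial.

Now call $i$ an outlier if $Y_i>S_i+h(s_i)$, and let $k$ be the number of outliers. If $k\ge2$ and $o$ is an outlier with the smallest value, then the other outliers exceed $S_o$, so $s_o>0$. Inequality \eqref{eq:key} holds with $c=\kappa/\sqrt{v(s_o)}$ and gives $k\le1+\frac{l^2}{l+1}v(s_o)$. Thus, for every value of $k$, \eqref{eq:stable} and $v(s_*)<1$ yield
\[
k\le1+\frac{l^2}{l+1}v(s_*)=1+\frac{v(s_*)}{l+1}+(l-1)v(s_*)
\le\sum_{i=1}^{l+1}\Big(\frac1l+v(s_i)\Big)=\sum_{i=1}^{l+1}\big(\alpha-p(s_i)\big).
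\]
Taking expectations and using symmetry on both sides, we obtain
\[
\mathbb{P}\big(Y_{l+1}>S_{l+1}+h(s_{l+1})\big)\le\alpha-\mathbb{E}[p(s_{l+1})].
\]
Finally, $s_{l+1}$ depends only on the first $l$ samples and is independent of $W_j^{(l+1)}$. Applying \eqref{eq:gauss} conditionally on $s_{l+1}$ gives
\[
\mathbb{P}\Big(|W^{(l+1)}_j|>\tau_j\sqrt{\log(1/p(s_{l+1}))}\Big)\le\mathbb{E}[p(s_{l+1})].
\]
The two bounds add up to $\alpha$, and the claim follows from \eqref{eq:decomp} and \eqref{eq:rstar}.
\end{proof}

\end{document}
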